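\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,url}
\newtheorem{theorem}{Theorem}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\Bob}{\mathrm{Bob}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Quantum Federated Learning by Sampling\\ and an Equality Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning trains a common model on data that stay with their owners. Yu, Gao, and Lin gave a scheme for quantum networks in which a client with $M$ samples of dimension $D$ estimates his gradient in time $O(D\polylog(MD)/\epsilon^{3})$, provided the model parameters are kept in quantum memory, and the gradients are then added privately. We give a short and self-contained proof of this result by simplifying both stages. First, local training is done by averaging a few random samples. With the same data oracles, this takes time $O(D\polylog(MD)/\epsilon^{2})$ and needs no amplitude encoding, phase estimation, swap test, or quantum memory for the parameters. Next, the GHZ states used for aggregation undergo a single kind of test, equality of outcomes. Privacy against arbitrary attacks by outsiders, clients, or the server follows, with exponentially small error, from a norm bound on one copy. No theorem on state verification or key distribution is used. Finally, we illustrate the scheme on federated linear regression.
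\end{abstract}

\section{Introduction}\label{sec:1}

\IEEEPARstart{I}{n} federated learning (FL), several clients compute gradients on their own data and a server combines them \cite{McMahan}. Two difficulties arise. Local datasets may be very large, and a local gradient may betray the data behind it. Yu, Gao, and Lin \cite{YGL} addressed both with a framework called quantum federated learning based on gradient descent (QFLGD). Their main result is that a round of training can be carried out in local time polylogarithmic in the number of samples, with an aggregation step that resists outside and participant attacks.

Quantum methods for the first difficulty usually estimate amplitudes. In 2019, Liu et al.\ combined amplitude estimation with the swap test to obtain gradients for logistic regression \cite{Liu}, and QFLGD has the same architecture. In 2021, Chen and de Wolf estimated a gradient entry of the quadratic loss in time roughly $1/\epsilon$, for parameters in the $\ell_1$ ball \cite{CdW}. Classically, estimating a gradient from random samples goes back to Robbins and Monro \cite{RM}. Tang showed that classical sampling can match an apparent exponential quantum speedup \cite{Tang}, and Gily\'en, Song, and Tang used stochastic gradients for this purpose in regression \cite{GST}.

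For the second difficulty, measurements on GHZ states supply random masks whose sum is zero. The hard part is to prove privacy when the states may have been tampered with, possibly by the party who prepares them \cite{GH,Zhang}. In 2019, Hayashi and Koshiba treated this by certifying that a retained copy is close to a GHZ state, even with untrusted devices \cite{HK}. In 2026, Gragera Garc\'es and Pira analyzed gradient aggregation on ideal GHZ states \cite{GP} and passed to tested states through the quantum sampling framework of Bouman and Fehr \cite{BF}. These two works are the closest to our aggregation protocol. One can also take the masks from quantum key distribution and inherit its security proof \cite{Dona}.

In this paper, we prove the main result of \cite{YGL} from two observations. The first is that the swap test in QFLGD amounts to drawing one random sample. Reading that sample in full costs $D$ queries and serves all $D$ coordinates at once, which is already within the claimed time. The resulting minibatch estimator and its tail bound \cite{Hoeffding} are textbook material; our point is that they suffice. The second is that no GHZ state has to be certified. If each copy is tested with probability $1/2$ and the masks from all untested copies are added, then the average over all test sets is bounded by a tensor power of one operator, whose norm is at most $\sqrt3/2$.

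Parts of the second argument have precedents. Brassard et al.\ tested only for membership in the span of the constant strings \cite{BBFGT}. Biham et al.\ bounded the information about a parity through the norms of the adversary's conditional states \cite{Biham1,Biham2}, as we do in Eq.~(\ref{eq:key}). Tomamichel et al.\ proved security by operator norm estimates \cite{TFKW}. We have not seen the tensor-power argument for secure summation elsewhere.

Sec.~\ref{sec:2} recalls the task and the claims of \cite{YGL}. Sec.~\ref{sec:3} describes the simplified scheme, and Sec.~\ref{sec:4} states and proves the theorem. An example and the conclusions follow in Secs.~\ref{sec:5} and~\ref{sec:6}. The proof does not depend on the appendices.

\section{Review of FL and the QFLGD Result}\label{sec:2}

There is a server, Alice, and there are clients $\Bob_1,\dots,\Bob_K$. Client $\Bob_k$ owns $M_k\le M$ samples $(\mathbf{x}_i,y_i)$ with $\mathbf{x}_i\in\mathbb{R}^D$. At the current parameter $\mathbf{w}$, his gradient is
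\begin{equation}
\bm{g}_k=\frac1{M_k}\sum_{i=0}^{M_k-1}F_i\,\mathbf{x}_i,\qquad F_i=F(\mathbf{x}_i\cdot\mathbf{w},y_i).
\label{eq:grad}
\end{equation}
For the mean square loss with activation $f$, one has $F(u,y)=f'(u)(f(u)-y)$. Alice needs $\bm{G}=\sum_k\beta_k\bm{g}_k$, where $\beta_k=M_k/\sum_{k'}M_{k'}$. The result of \cite{YGL} is not a numbered theorem. It consists of the following two claims from its Sec.~IV.

\textit{A) Time complexity.} Let $B_k=\max_i|F_i|\cdot\max_{i,j}|\mathbf{x}_i^j|$, which is $1/(c_1c_3)$ in the notation of \cite{YGL}. Each entry of $\bm{g}_k$ is written there as $(2p-1)B_k$, and the probability $p$ is estimated within $\epsilon$. Thus the accuracy is $2\epsilon B_k$ per entry, if the additional error of phase estimation is ignored. The stated time for the whole gradient is
\begin{equation}
O\big(D\,[\polylog(MD)+D]/\epsilon^{3}\big).
\label{eq:old}
\end{equation}
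It drops to $O(D\polylog(MD)/\epsilon^3)$ if $\mathbf{w}$ is written into quantum random access memory (QRAM) in each iteration. The exponential speedup in $M$ and the quadratic speedup in $D$ refer to a classical cost of $O(MD^2)$, with $1/\epsilon=\log(MD)$.

\textit{B) Security.} Alice obtains the sum of the weighted gradients, rounded to precision $1/\gamma$, without overflow. An individual gradient is protected from an outside eavesdropper, from $K-1$ colluding clients, and from Alice, who may misbehave but has no accomplices.

The analysis of the last case in \cite{YGL} presumes that Alice prepares the prescribed GHZ state. If she sends Fourier basis states instead, the decoy test still passes and she knows every mask; compare \cite{GH,Zhang}. Our version covers this deviation too.

\section{Federated Learning Based on Sampling\\ and an Equality Test}\label{sec:3}

\subsection{Data access and model initialization}

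We keep the cost model of \cite{YGL}. Numbers have $\polylog(MD)$ bits. Each client has the oracles
\begin{equation}
O_X\ket{i}\ket{j}\ket{0}=\ket{i}\ket{j}\ket{\mathbf{x}_i^j},\qquad
O_y\ket{i}\ket{0}=\ket{i}\ket{y_i},
\end{equation}
and an oracle $O_F$ that evaluates $F$. An oracle call, an arithmetic operation, or the drawing of a uniform index takes time $\polylog(MD)$. We call the oracles only on basis states, and $\mathbf{w}$ is an ordinary list.

Quantum channels are insecure. Classical channels are public and authenticated, and honest participants have trusted measuring devices. The public parameters are $\epsilon,\eta\in(0,1)$, the scale $\gamma>0$, a bound $B\ge\max_kB_k$, an integer modulus $d>2\gamma B+K$, and a number $n$ of copies.

Put $\omega=e^{2\pi\mathbf{i}/d}$ and let $\X\ket{z}=\ket{z+1}$ for $z\in\Z_d$. The Fourier basis is
\begin{equation}
\ket{\tilde p}=\frac1{\sqrt d}\sum_{z\in\Z_d}\omega^{-pz}\ket{z},\qquad
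\X\ket{\tilde p}=\omega^{p}\ket{\tilde p}.
\label{eq:fourier}
\end{equation}

\subsection{Local training by sampling}

Let $T=\lceil 2\epsilon^{-2}\ln(2D/\eta)\rceil$. If $M_k\le T$, then $\Bob_k$ evaluates Eq.~(\ref{eq:grad}) directly and sets $\hat{\bm{g}}_k=\bm{g}_k$. Otherwise he takes two steps.

$(B1)$ He draws independent uniform indices $i_1,\dots,i_T$.

$(B2)$ He reads these samples, computes their inner products with $\mathbf{w}$ exactly, and sets
\begin{equation}
\hat{\bm{g}}_k=\frac1T\sum_{r=1}^{T}F_{i_r}\mathbf{x}_{i_r}.
\label{eq:est}
\end{equation}

\subsection{Model aggregation with an equality test and update}

Number the participants $0,\dots,K$, with Alice as $0$. The following is done for each coordinate $j$. The input $\mu_k$ of $\Bob_k$ is an integer nearest to $\gamma\beta_k\hat{\bm{g}}_k^j$. One participant, by default Alice, acts as the \emph{checker}.

$(C1)$ \textit{Distribution.} Alice prepares $n$ copies of the GHZ state $d^{-1/2}\sum_z\ket{z}^{\otimes(K+1)}$. Every participant gets one particle of each copy and confirms receipt to the checker.

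$(C2)$ \textit{Equality test.} The checker then draws and announces a uniformly random subset $U\subseteq\{1,\dots,n\}$. Everyone measures the copies outside $U$ in the computational basis and reports the outcomes. The checker accepts if the $K+1$ reports agree on each of these copies. Otherwise the protocol stops.

$(C3)$ \textit{Masks.} Participant $k$ measures the copies in $U$ in the Fourier basis. His mask $o_k\in\Z_d$ is the sum of his outcomes.

$(C4)$ \textit{Summation.} $\Bob_k$ sends $s_k=\mu_k+o_k \bmod d$. Alice takes the representative of $o_0+\sum_{k\ge1}s_k$ in $(-d/2,d/2]$ and divides it by $\gamma$ to get $\hat{\bm{G}}^j$.

If Alice cannot be relied on to perform $(C2)$, steps $(C1)$--$(C3)$ are run a second time with $\Bob_1$ as the checker. Both runs must be accepted, and each participant uses the sum of his two masks. In each attack considered in \cite{YGL}, at least one of the two checkers is then honest. The second run needs authenticated channels between $\Bob_1$ and the other clients. Some such assumption is unavoidable: if Alice could impersonate all the other clients to $\Bob_k$, she could give them input zero and obtain $\mu_k$ as the sum.

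\subsection{Model evaluation and distribution}

This stage is unchanged. Alice ends the training if $\hat{\bm{G}}$ is small enough, and otherwise publishes $\mathbf{w}-\alpha\hat{\bm{G}}$, where $\alpha$ is the learning rate.

\section{Analysis}\label{sec:4}

For the security statement, let $H$ be a nonempty set of participants who follow the protocol. The adversary is computationally unbounded. He controls the quantum channels and the participants outside $H$, and he reads all classical messages. His \emph{view} is his final classical and quantum state. A checker is \emph{faithful} if he performs $(C2)$ as prescribed, whether or not he belongs to $H$.

\begin{theorem}\label{thm}
The scheme of Sec.~\ref{sec:3} has the following properties.
\begin{enumerate}
\item[(i)] Local training takes time
\begin{equation}
O\big(D\polylog(MD)\,\epsilon^{-2}\log(2D/\eta)\big).
\label{eq:new}
\end{equation}
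With probability at least $1-\eta$, it gives $\|\hat{\bm{g}}_k-\bm{g}_k\|_\infty\le2\epsilon B_k$.
\item[(ii)] Without interference, all tests pass and Alice recovers each sum $\sum_k\mu_k$ exactly. With probability at least $1-K\eta$, she has $\|\hat{\bm{G}}-\bm{G}\|_\infty\le2\epsilon B+K/(2\gamma)$.
\item[(iii)] Suppose that at least one checker is faithful. Take two assignments of inputs to the clients in $H$ that have the same sum in each coordinate. The resulting views are at trace distance at most
\begin{equation}
\Delta=2D\,d^{|H|}\,(3/4)^{n/2}.
\end{equation}
If Alice is in $H$, then until she announces a result this holds for any two assignments.
\end{enumerate}
\end{theorem}

\subsection{Time complexity of local training}

\begin{IEEEproof}[Proof of (i)]
One sample costs $O(D)$ oracle calls and arithmetic operations, and $\min(T,M_k)$ samples are read. This gives Eq.~(\ref{eq:new}).

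For the error, we may assume $M_k>T$ and $B_k>0$, and we use the standard argument of \cite{Hoeffding}. Fix $j$ and a sign. The variables $Y_r=\pm(F_{i_r}\mathbf{x}_{i_r}^j-\bm{g}_k^j)/(2B_k)$ are independent, have mean zero, and lie in $[-1,1]$. By convexity, $\mathbb{E}\,e^{\epsilon Y_r}\le\cosh\epsilon\le e^{\epsilon^2/2}$. Markov's inequality gives
\begin{equation}
\Pr\Big[\sum_rY_r>\epsilon T\Big]\le e^{-\epsilon^2T}e^{\epsilon^2T/2}\le\frac{\eta}{2D}.
\end{equation}
Now sum over the $D$ coordinates and the two signs.
\end{IEEEproof}

For constant $\eta$, or even $\eta=1/\mathrm{poly}(MD)$, the time is $O(D\polylog(MD)/\epsilon^2)$. This implies both bounds in claim A, the stronger one without storing $\mathbf{w}$ in QRAM. Since the procedure is classical, the gain over $O(MD^2)$ is due to the allowed additive error and is not a quantum advantage.

\subsection{Correctness and security of model aggregation}

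\begin{IEEEproof}[Proof of (ii)]
A GHZ state always passes the test. It is fixed by $\X^{\otimes(K+1)}$, so its Fourier outcomes sum to zero by Eq.~(\ref{eq:fourier}), and the masks cancel. There is no overflow because $|\sum_k\mu_k|\le\gamma B+K/2<d/2$. The error bound follows from (i) and the $K$ roundings.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (iii)]
We change the inputs one coordinate at a time. It then suffices to prove the bound $\Delta/D$ for one run with a faithful checker: the particles of all other runs and the inputs of all other coordinates can be handed to the adversary, who simulates their use. If Alice is in $H$, we give her the dummy input $\mu_0=0$ and also reveal $s_0=\mu_0+o_0$, from which her output can be computed. Write $h=|H|$, and let $\mu,o,s\in\Z_d^H$ be the inputs, masks, and messages of $H$.

\textit{1) One copy.} Consider the $h$ particles of one copy that belong to $H$. Let $P=\sum_z(\ket{z}\bra{z})^{\otimes h}$ project onto the constant strings, and put $\X^a=\bigotimes_{k\in H}\X^{a_k}$ for $a\in\Z_d^H$. If $a$ is not constant, adding it to a constant string gives a nonconstant string. Thus $P\X^aP=0$, and every unit vector $u$ satisfies
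\begin{equation}
\begin{split}
\|(P+\X^a)u\|^2&=\|Pu\|^2+1+2\operatorname{Re}\bra{u}P\X^a(I-P)\ket{u}\\
&\le2+2\|Pu\|\,\|(I-P)u\|\le3 .
\end{split}
\label{eq:norm}
\end{equation}

\textit{2) The view.} Just before $U$ is drawn, the particles of $H$ and the adversary's system are in some state
\begin{equation}
\ket{\psi}=\sum_{z\in(\Z_d^H)^n}\ket{z}\ket{\psi_z}.
\end{equation}
It is independent of $U$ and $\mu$, and we take it pure by giving the adversary a purification. Let $\mathcal{E}$ be the event that the test outcomes $t$ of $H$ agree within each tested copy. Before the adversary acts again, tell him $U$ and $t$, and also $s$ if $\mathcal{E}$ occurs. This can only help him, since his operations commute with the measurements of $H$ and a faithful checker accepts only on $\mathcal{E}$. Outside $\mathcal{E}$, his view does not depend on $\mu$.

Fix any yes/no measurement of the view. On $\mathcal{E}$, the answer yes is described by operators $0\le A_{U,s,t}\le I$ on the adversary's system. Put $A_{U,s}=\sum_t\ket{t}\bra{t}\otimes A_{U,s,t}$, with $\ket{t}\bra{t}$ acting on the tested copies. By Eq.~(\ref{eq:fourier}), the projector onto the mask value $o=s-\mu$ is $d^{-h}\sum_a\omega^{a\cdot(\mu-s)}(\X^a)^{\otimes U}$. Let $W_U^a$ act as $\X^a$ on each copy in $U$ and as $P$ on each other copy. Then
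\begin{align}
\Pr[\mathcal{E}\text{ and yes}]&=d^{-h}\sum_{a,s\in\Z_d^H}\omega^{a\cdot(\mu-s)}\kappa(a,s),\label{eq:prob}\\
\kappa(a,s)&=2^{-n}\sum_U\bra{\psi}W_U^aA_{U,s}\ket{\psi}.
\end{align}
The terms with constant $a$ depend on $\mu$ only through $\sum_{k\in H}\mu_k$.

\textit{3) The other terms.} Let $\ket{v}=\sum_z\|\psi_z\|\,\ket{z}$, a unit vector. The matrix $W_U^a$ has nonnegative entries, and $\sum_UW_U^a=(P+\X^a)^{\otimes n}$. For nonconstant $a$, the Cauchy--Schwarz inequality and Eq.~(\ref{eq:norm}) therefore give
\begin{equation}
\begin{split}
|\kappa(a,s)|&\le2^{-n}\sum_U\sum_{z',z}\bra{z'}W_U^a\ket{z}\,\|\psi_{z'}\|\,\|\psi_z\|\\
&=2^{-n}\bra{v}(P+\X^a)^{\otimes n}\ket{v}\le(3/4)^{n/2}.
\end{split}
\label{eq:key}
\end{equation}
There are fewer than $d^{2h}$ such terms. For two inputs with the same sum, the probabilities in Eq.~(\ref{eq:prob}) thus differ by at most $2d^h(3/4)^{n/2}=\Delta/D$. The measurement was arbitrary, so this bounds the trace distance.

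Finally, suppose that Alice is in $H$ and has announced no result. The real view then does not involve $s_0$, so we are free to choose $\mu_0$ to make the two sums equal.
\end{IEEEproof}

The three attacks of claim B are three choices of $H$. For an outside eavesdropper, $H$ contains everyone. For $K-1$ clients colluding against $\Bob_k$, it consists of Alice and $\Bob_k$. In both cases the aggregation reveals nothing, up to error $\Delta$. For an attack by Alice, $H$ consists of all clients, and she learns only their sum. Once the update is published, it reveals the sum of the honest inputs, as it does in \cite{YGL}. Part (iii) concerns privacy and does not assert that a disturbed run returns the right sum.

The protocol uses $n$ GHZ states per run, where \cite{YGL} uses one together with decoy states. Appendix~\ref{app:B} shows that $n=O(\log(DKd/\zeta))$ suffices for privacy error $\zeta$. It also treats the remaining features of the original protocol.

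\section{Application: Federated Linear Regression}\label{sec:5}

For linear regression with offset $b$, we have $F_i=\mathbf{x}_i\cdot\mathbf{w}+b-y_i$, so $O_F$ consists of two additions. Consider the example of \cite{YGL}, with $\mathbf{w}=(0.866,0.5)$ and $b=0$. The two clients hold the single samples $((2,3.464),2.464)$ and $((2.5,4.33),2.33)$. Their residuals are $1$ and $2$, and their gradients are $(2,3.464)$ and $(5,8.66)$.

Take $\gamma=100$, $B=9$, and $d=2048$. The inputs are $(100,173)$ and $(250,433)$. If the masks for the first coordinate are $(o_0,o_1,o_2)=(1000,2000,1096)$, the clients send $52$ and $1346$, and Alice finds
\begin{equation}
1000+52+1346\equiv350\pmod{2048}.
\end{equation}
The second coordinate gives $606$ in the same way, so $\hat{\bm{G}}=(3.5,6.06)$.

\section{Conclusions}\label{sec:6}

Both guarantees of QFLGD have elementary proofs once the scheme is simplified. The running time follows from sampling, with a better dependence on the precision and a weaker memory assumption. Privacy follows from the identity $P\X^aP=0$ and holds against coherent attacks and a dishonest source. Quantum resources enter only in producing the masks. We have not tried to minimize the number of GHZ states, and it would be useful to have an equally short proof in which one test serves all $D$ coordinates.

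\appendices

\section{The Swap Test as a Sampling Procedure}\label{app:A}

This appendix relates Eq.~(\ref{eq:est}) to the original circuit. If its phase estimations are taken to be exact, step (B3.4) of \cite{YGL} prepares a state
\begin{equation}
\frac1{\sqrt{M_k}}\sum_i\ket{i}\otimes\frac{\ket{0}\ket{u_i}+\ket{1}\ket{v_i}}{\sqrt2},
\end{equation}
where $u_i$ and $v_i$ are unit vectors with $\langle u_i|v_i\rangle=F_i\mathbf{x}_i^j/B_k$. The control qubit is measured in the basis $\ket{\pm}$, with outcome $\sigma=\pm1$, and $B_k\sigma$ is averaged over repetitions.

Measuring the index register as well does not change the distribution of $\sigma$. It yields a uniform $i$, and $\mathbb{E}[B_k\sigma\mid i]=F_i\mathbf{x}_i^j$. Hence $\hat{\bm{g}}_k^j$ is the conditional expectation of the original estimate, given the indices. By Jensen's inequality, its mean square error is no larger for the same number of repetitions.

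\section{Variants of the Model Aggregation}\label{app:B}

\textit{1) Fewer copies.} Two vectors in $\Z_d^H$ with the same sum are joined by at most $K$ steps, each of which alters two entries and preserves their sum. Applying the proof of (iii) to each pair replaces $\Delta$ by $2DKd^2(3/4)^{n/2}$.

\textit{2) Small moduli.} The proof of (iii) and the cancellation of the masks hold for every modulus. As in \cite{YGL}, one may use pairwise coprime moduli whose product exceeds $2\gamma B+K$ and recover the sum by the Chinese remainder theorem. The privacy errors add.

\textit{3) An error threshold.} Suppose that the checker tolerates disagreement on $r$ tested copies. Then the factors $P$ in $W_U^a$ are replaced by the projector onto strings with at most $r$ nonconstant tested copies. Entrywise, this projector is at most $10^r(P+I/10)^{\otimes(n-|U|)}$. Since $(\sqrt3+0.1)/2<0.92$, Eq.~(\ref{eq:key}) and part (iii) hold with $10^r(0.92)^n$ in place of $(3/4)^{n/2}$.

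\textit{4) Intercept-resend attacks and decoys.} Suppose that an outsider keeps the particles meant for $\Bob_k$ and substitutes independently prepared ones. Alice's test outcomes are then uniform and independent of his. The attack passes $(C2)$ with probability at most $(\frac12+\frac1{2d})^n$, which is the expression in \cite{YGL} with $n$ in place of the number $\delta$ of decoys. The decoy check can also be kept as part of $(C1)$, since the proof allows any state $\psi$. A decoy that is measured in either basis and resent passes with probability $\frac12+\frac1{2d}$, so this attack is detected with probability $1-(\frac{d+1}{2d})^\delta$.

\textit{5) The original protocol.} Suppose that a single undisturbed GHZ state is used without a test, as in the analysis of participant attacks in \cite{YGL}. Then $P\psi=\psi$, so every term of Eq.~(\ref{eq:prob}) with nonconstant $a$ contains $P\X^aP$ and vanishes. The conclusions of (iii) then hold with error zero.

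\end{document}
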